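# The Exact Price of Reusing the Past in Dynamic Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When the leading eigenspace of a graph drifts by $\rho$, how well can its spectral clustering be updated? We show that dynamic compressive spectral clustering, which reuses a fraction $p$ of its features and solves $k$-means exactly, loses precisely $\sqrt2\,p\rho$ in the worst case, apart from sampling error. We then determine what remains possible in polynomial time under standard complexity assumptions. Given the previous optimal assignment, the best achievable loss is $\sqrt2\,\rho$. Given arbitrary preprocessing of the previous graph, it is $\rho/\sqrt2$ to first order in $\rho$. Both optima are attained by algorithms that never look at the new graph.

## 1. Introduction

Spectral clustering (SC) runs $k$-means on the first $k$ Laplacian eigenvectors of a graph. For evolving graphs, Martin, Loukas and Vandergheynst (2017) proposed to use filtered random signals as features (Tremblay et al., 2016) and to inherit a fraction $p$ of them from the previous graph. They bound the resulting loss by a sampling term plus a drift term of order $p\rho$. They also name the $k$-means step as one of two remaining bottlenecks.

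Later work on random projections shows that far fewer signals suffice for a static graph (Makarychev et al., 2019). Other work updates the eigenvectors (Dhanjal et al., 2013; Eini et al., 2026) or maintains clusters under structural assumptions (Laenen & Sun, 2024). These results do not say whether the drift term is necessary, or whether knowing the past helps with the $k$-means step.

General $k$-means is hard to approximate (Awasthi et al., 2015), but this does not settle the matter. Spectral features are special, since they consist of exactly $k$ orthonormal columns. Moreover, an update algorithm already holds a solution within $O(\rho)$ of the optimum. Hardness results for cut objectives (e.g., Majumdar, 2026) concern a different cost.

This paper gives matching upper and lower bounds, including the constants.

*1. In Section 3 we determine the drift term.* It equals $\sqrt2\,p\rho$. The linear dependence on $p$ asserted by Martin et al. is thus correct, although their argument only gives $\sqrt p$. Their constant $1+\delta$ fails for $\delta<\sqrt2-1$.

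*2. In Section 4 we show that the previous assignment cannot be improved efficiently.* Keeping it loses at most $\sqrt2\,\rho$, and any smaller constant is NP-hard to guarantee. This holds on regular unweighted graphs with $\lambda_k\approx0$ and $\lambda_{k+1}\approx1$, for every drift from $1/\mathrm{poly}(k)$ up to order $\sqrt k$.

*3. In the same section we find the best way to summarize the past.* A constant number of deliberately diverse assignments reduces the loss to nearly $\rho/\sqrt2$ when the drift is small relative to the cost. No summary of polynomial size does better unless $\mathsf{NP}\subseteq\mathsf{P/poly}$.

The value $p=1/2$, the largest that Martin et al. consider, is therefore a threshold. At $p=1/2$ the drift guarantee can be matched to first order without reading the new graph. Below it, the guarantee cannot be met in polynomial time, whatever has been precomputed.

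## 2. Background

### 2.1 Spectral clustering (SC)

Let the Laplacian $L$ of a graph have eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\lambda_k<\lambda_{k+1}$. Let $\Phi$ hold the first $k$ orthonormal eigenvectors, and put $H=\Phi\Phi^\top$. Our upper bounds apply to both the combinatorial and the normalized Laplacian. Our examples are regular, so the two have the same eigenvectors. We quote normalized eigenvalues.

An *assignment* is a partition into $k$ nonempty clusters $U$, identified with the projector $P=\sum_U\mathbf 1_U\mathbf 1_U^\top/|U|$. Its cost $C(P)=\|\Phi-P\Phi\|_F$ satisfies

$$C(P)^2=k-\langle H,P\rangle=\tfrac12\|H-P\|_F^2.\tag{1}$$

The SC cost is $C^\star=\min_PC(P)$, and the *excess* of $P$ is $C(P)-C^\star$.

### 2.2 Dynamic compressive spectral clustering (dynamic CSC)

Graphs $\mathcal G_{t-1},\mathcal G_t$ on the same nodes are *$(\rho,k)$-spectrally similar* if $\|H_t-H_{t-1}\|_F\le\rho$. Excess is always measured on $\mathcal G_t$.

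Dynamic CSC draws $d$ independent signals from $\mathcal N(0,I/d)$. It multiplies $pd$ of them by $H_{t-1}$ and the rest by $H_t$, and collects the results in a matrix $\Theta$. It returns an optimal $k$-means assignment of the rows, that is, a maximizer of $\langle\Theta\Theta^\top,P\rangle$.

Theorem 4.1 in the arXiv version of Martin et al. bounds the excess by

$$2\sqrt{k/d}\,(\sqrt k+c)+(1+\delta)\,p\rho\tag{2}$$

for any $0<\delta\le1$, with a failure probability whose bound tends to $e^{-c^2/2}$ as $d\to\infty$. Their proof bounds a *squared* feature error by $(1+\delta)p\rho^2$, so it establishes the drift term $2\sqrt{(1+\delta)p}\,\rho$.

## 3. The approximation quality of dynamic CSC

Our first result identifies the drift term exactly.

**Theorem 3.1.** *On $(\rho,k)$-spectrally similar graphs, the expected excess of dynamic CSC is at most*
$$\sqrt2\,p\rho+\sqrt{2k(k+1)/d}.$$
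*Conversely, let $\rho,\eta>0$ and let $p\in(0,1)$ be rational. For some $k$ there are $(\rho,k)$-spectrally similar regular unweighted graphs on which the excess is at least $(\sqrt2\,p-\eta)\rho$ with probability tending to one as $d\to\infty$.*

The second statement contradicts (2) whenever $\delta<\sqrt2-1$.

### 3.1 The upper bound

We compare Gram matrices instead of features.

**Lemma 3.1.** *For any matrix $K$, a maximizer $P$ of $\langle K,P\rangle$ has excess at most $\sqrt2\,\|K-H_t\|_F$.*

*Proof.* Let $P^\star$ be optimal for $\mathcal G_t$. By (1),
$$C_t(P)^2-(C_t^\star)^2=\langle H_t,P^\star-P\rangle\le\langle H_t-K,P^\star-P\rangle\le\|K-H_t\|_F\cdot\sqrt2\,\big(C_t(P)+C_t^\star\big).$$
Divide by $C_t(P)+C_t^\star$. If this sum vanishes, so does the excess. ∎

Taking $K=H_{t-1}$ shows that keeping the previous optimal assignment has excess at most $\sqrt2\,\rho$.

Now take $K=\Theta\Theta^\top$. Its mean $\bar H=pH_{t-1}+(1-p)H_t$ is within $p\rho$ of $H_t$. Each of the $d$ independent columns contributes variance $(k(k+2)-k)/d^2$, so

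$$\mathbb E\|\Theta\Theta^\top-\bar H\|_F^2=k(k+1)/d.\tag{3}$$

This proves the upper bound of Theorem 3.1.

### 3.2 Graphs that simulate spin systems

All our lower bounds rest on one construction. It has large *cores*, which are easy to cluster, and small *bridges*, each lying almost midway between two cores. Choosing a side for every bridge will encode an optimization problem. Points of the form $e_a+e_{a'}$ also appear in Awasthi et al. (2015). Here they must arise from eigenvectors, and the encoding uses their second-order interactions.

Fix a bound $\Delta$ and an integer $N$ that is sufficiently large in terms of $\Delta$. In this subsection, implied constants depend only on $\Delta$, and matrix errors are in operator norm.

A *spin system* consists of a symmetric integer $m\times m$ matrix $J$, with zero diagonal and $\sum_j|J_{ij}|\le\Delta$, and a *field* $b\in(N^{-1}\mathbb Z)^m$ with $\|b\|_\infty\le\Delta$. The score of $\sigma\in\{\pm1\}^m$ is
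$$S_b(\sigma)=\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ib_i\sigma_i.$$

**Construction.** Put
$$k=2m,\qquad W=16N^6,\qquad\rho_0=\frac{\sqrt m}{4N^4}.$$
For each $i\le m$ and sign $s$, the graph $\mathcal G_b$ has a core $(i,s)$ of $W$ nodes. A bridge $f$ has $\mu_fW$ nodes, two cores as endpoints, and a bias $h_{fa}$ at each endpoint $a$. There are two kinds.

* For each $i$, a *spin bridge* joins $(i,+)$ and $(i,-)$. It has $\mu_f=N^{-2}$ and bias $sb_i/(4N^3)$ at $(i,s)$.
* For each $i<j$ with $J_{ij}\ne0$ and each sign $s$, a *coupling bridge* of strength $|J_{ij}|$ has first endpoint $(i,s)$ and second endpoint $(j,-s\operatorname{sgn}J_{ij})$. It has $\mu_f=2|J_{ij}|N^{-3}$. Its bias is $1/(8N^2)$ at the first endpoint and $-1/(8N^2)$ at the second.

At most one bridge joins any two cores. We call cores and bridges *classes*.

Let $\Pi_{fa}=(1+h_{fa})/2$ if $a$ is an endpoint of $f$, and $\Pi_{fa}=0$ otherwise. Define
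$$M=\operatorname{diag}(\mu_f),\qquad D=\operatorname{diag}(\Pi^\top M\mathbf 1),\qquad F=\Pi^\top M\Pi.$$
Between $f$ and $a$, place a bipartite graph with degree $\Pi_{fa}W$ on the bridge side and $\Pi_{fa}\mu_fW$ on the core side. Both degrees are integers, so assigning neighbours in cyclic order produces such a graph. Inside core $a$, place a circulant graph of degree $(1-D_{aa})W$, which exists because $W$ is even. The result is simple and $W$-regular, and its node set does not depend on $b$.

Given $\sigma$, call the cores $(i,\sigma_i)$ *selected*. The assignment $P_\sigma$ has one cluster per core. Each spin bridge joins its selected endpoint. Each coupling bridge joins its first endpoint, unless only the second is selected, in which case it joins the second.

**Theorem 3.2.** *For any fields $b,b'$, the following hold.*

*(a) The graph $\mathcal G_b$ has $\lambda_k=O(N^{-2})$ and $\lambda_{k+1}\ge1-O(1/N)$.*

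*(b) $\|H_b-H_{b'}\|_F\le\rho_0\big(\|b-b'\|_\infty+O(1/N)\big)$.*

*(c) There is $T_b=\Theta(\sqrt m/N)$ such that, for all $\sigma$,*
$$C_b(P_\sigma)=T_b-\frac{\rho_0}{\sqrt2}\left(\frac{S_b(\sigma)}m+O(1/N)\right).$$

*(d) Let $p\in[0,1]$, $\bar H=pH_b+(1-p)H_{b'}$ and $\bar b=pb+(1-p)b'$. Every assignment maximizing $\langle\bar H,P\rangle$ is some $P_\sigma$. Moreover, there is a constant $c_1$ such that $P_{\sigma^0}$ is the only maximizer whenever*
$$S_{\bar b}(\sigma^0)-S_{\bar b}(\sigma)\ge(c_1/N)\,\|\sigma-\sigma^0\|_1\quad\text{for all }\sigma.$$

We first compute the features and then the value of a cluster. Let $H_{\rm core}$ be the projector onto the span of the core indicators.

**Lemma 3.2.** *Statement (a) holds, and $H_b=H_{\rm core}+O(1/N)$. There is a matrix*
$$Y=\Pi+\Pi(D-F)+O(N^{-4})$$
*such that $(H_b)_{uu'}=y_u^\top\Gamma y_{u'}/W$, where $\Gamma=(I+Y^\top MY)^{-1}$. Here $y_u=e_a$ for a node of core $a$, and $y_u$ is row $f$ of $Y$ for a node of bridge $f$.*

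*Proof.* The core blocks of $I-L-H_{\rm core}$ have absolute row sums $O(N^{-2})$. Its bridge-to-core block has row sums $1$ and column sums $O(N^{-2})$, and hence norm $O(1/N)$. So $L=I-H_{\rm core}+O(1/N)$. Thus $k$ eigenvalues of $L$ are $O(1/N)$, and the others are within $O(1/N)$ of $1$. This also gives $L=I-H_b+O(1/N)$, and therefore $H_b=H_{\rm core}+O(1/N)$.

On vectors that are constant on classes, with core values $x$ and bridge values $y$, the Laplacian acts by
$$(x,y)\mapsto(Dx-\Pi^\top My,\ y-\Pi x).$$
The subspace $\{(x,Yx)\}$ is therefore invariant if
$$Y=\Pi+Y(D-\Pi^\top MY).$$
We have $\|\Pi\|=O(1)$ and $\|D\|,\|M\|=O(N^{-2})$. So the right side is a contraction of the ball $\|Y-\Pi\|\le1$. Its fixed point is $\Pi+O(N^{-2})$, and substituting this back gives the stated expansion.

On this $k$-dimensional subspace, $L$ acts as $D-\Pi^\top MY=O(N^{-2})$. The subspace is thus the range of $H_b$, and $\lambda_k=O(N^{-2})$. The matrix with rows $y_u^\top$ spans it and has Gram matrix $W\Gamma^{-1}$, which gives the formula for $H_b$. ∎

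In particular,
$$\Gamma=I-F+O(N^{-4}),\qquad Y\Gamma=\Pi+\Pi(D-2F)+O(N^{-4}).\tag{4}$$

Define the *value* of a node set $U$ by $v(U)=\mathbf 1_U^\top H_b\mathbf 1_U/|U|$. Then $\langle H_b,P\rangle$ is the total value of the clusters of $P$.

**Lemma 3.3.** *Let $\mathcal B$ be a set of bridges with endpoint $a=(i,s)$. Up to an error $O(1/N)$, the quantity $4N^5\,[v(a\cup\mathcal B)-v(a)]$ is the sum of the following rewards over $\mathcal B$.*

* *The spin bridge earns $N+2\sum_j|J_{ij}|+sb_i$.*
* *A coupling bridge of strength $g$ earns $3g$ if $a$ is its first endpoint, and $g$ otherwise. It earns a further $4g$ if the spin bridge belongs to $\mathcal B$.*

*Proof.* Let $w_a$ be the sum of $\mu_f$ over all bridges at $a$. All biases are $O(N^{-2})$. So, up to $O(N^{-4})$, we have $D_{aa}=w_a/2$, $F_{aa}=w_a/4$, and $F_{aa'}=\mu_f/4$ when $f$ joins $a$ to $a'$. For such $f$, (4) gives
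$$v(a)=\Gamma_{aa}=1-\frac{w_a}4+O(N^{-4}),\qquad(Y\Gamma)_{fa}=\frac{1+h_{fa}}2-\frac{\mu_f}4+O(N^{-4}).\tag{5}$$

Below, sums run over $\mathcal B$, and $\omega=\sum\mu_f$. By Lemma 3.2,
$$\begin{aligned}(1+\omega)\,v(a\cup\mathcal B)&=\Big(e_a+\sum\mu_fy_f\Big)^{\!\top}\Gamma\Big(e_a+\sum\mu_fy_f\Big)\\&=\Gamma_{aa}+\Big(\omega+\sum\mu_fh_{fa}-\tfrac12\sum\mu_f^2\Big)+\tfrac14\Big(\omega^2+\sum\mu_f^2\Big)+O(N^{-6}).\end{aligned}$$
Subtracting $(1+\omega)\Gamma_{aa}$ and dividing by $1+\omega$ yields
$$v(a\cup\mathcal B)-v(a)=\sum\mu_f\Big(h_{fa}+\frac{w_a}4\Big)+\frac12\sum_{\{f,f'\}}\mu_f\mu_{f'}+O(N^{-6}),$$
where the last sum is over unordered pairs of distinct bridges. Substitute the sizes, the biases and $w_a=N^{-2}+2N^{-3}\sum_j|J_{ij}|$. Pairs of coupling bridges contribute $O(N^{-6})$, and the other terms give the rewards. ∎

*Proof of Theorem 3.2.* Part (a) is in Lemma 3.2.

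**(b)** In the basis of normalized class indicators, the range of $H_b$ is the column space of $\binom IZ$, where $Z=M^{1/2}Y$. An orthonormal basis of the range of $H_{b'}$ is $\Phi'=\binom I{Z'}\Gamma'^{1/2}$, and $\|\Gamma'\|\le1$. Hence
$$\|H_b-H_{b'}\|_F=\sqrt2\,\|(I-H_b)\Phi'\|_F\le\sqrt2\,\|Z-Z'\|_F.$$
Lemma 3.2 gives $Y-Y'=\Pi-\Pi'+O(N^{-4})$. The right side is therefore at most
$$\sqrt2\,\|M^{1/2}(\Pi-\Pi')\|_F+O(\sqrt m\,N^{-5})=\frac{\|b-b'\|_2}{4N^4}+O(\sqrt m\,N^{-5}).\tag{6}$$

**(c)** In $P_\sigma$, the two coupling bridges of a pair $i<j$ earn $(7+5)|J_{ij}|$ if $J_{ij}\sigma_i\sigma_j>0$, and $(7+3)|J_{ij}|$ otherwise. In both cases this equals $11|J_{ij}|+J_{ij}\sigma_i\sigma_j$. Summing all rewards,
$$\langle H_b,P_\sigma\rangle=\operatorname{tr}\Gamma+\frac1{4N^5}\Big(mN+15\sum_{i<j}|J_{ij}|+S_b(\sigma)+\sum_a\varepsilon_a\Big).\tag{7}$$
Each $\varepsilon_a$ is $O(1/N)$ and depends on $\sigma$ only through the cluster of core $a$.

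By (1), (5) and (7),
$$C_b(P_\sigma)^2=T_b^2-\frac{S_b(\sigma)+O(m/N)}{4N^5},\qquad T_b^2=\frac m{2N^2}\big(1+O(1/N)\big),$$
where $T_b$ does not depend on $\sigma$. Since $S_b(\sigma)=O(m)$, expanding the square root gives (c).

**(d)** Measure values with $\bar H$. Values are linear in the matrix, so Lemma 3.3 holds with field $\bar b$. We also have $0\le v(U)\le1$. By Lemma 3.2, the value of a union of classes is within $O(1/N)$ of the fraction of its nodes that lie in cores.

Maximizing $\langle\bar H,P\rangle$ is a $k$-means problem in which the nodes of a class coincide and at least $k$ points are distinct. An optimal solution never separates equal points. Indeed, such a point would be equidistant from two centroids, and reassigning it would force it to equal both. That would free a centre and lower the cost.

We may therefore relax the problem to maximizing the total value of $k$ disjoint nonempty unions of classes, which need not cover the graph. It suffices to show that every maximizer of the relaxation is some $P_\sigma$.

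*Each set contains exactly one core.* A set without a core has value $O(1/N)$. If such a set exists, then either some core is unused or some set contains two cores. In the first case, replace the coreless set by the unused core. In the second, replace both sets by two single cores. Either move gains $1-O(1/N)$.

*Each bridge that is used sits at an endpoint.* Let $U$ consist of core $a$ and $\omega W$ bridge nodes. Optimality gives $v(U)\ge v(a)$, so $\omega=O(1/N)$. Choose vectors $\phi_u$ with Gram matrix $W\bar H$. They have norm $O(1)$, and
$$W\,v(U)=\max_x\sum_{u\in U}\big(2\langle\phi_u,x\rangle-\|x\|^2\big).$$
The maximum is attained at the centroid, which is within $O(1/N)$ of $\phi_a$. If $a$ is not an endpoint of $f$, then (4) gives $\langle\phi_f,\phi_a\rangle=O(N^{-2})$, while $\|\phi_a\|^2=1-O(N^{-2})$. The terms of $f$ are then negative, and removing $f$ increases the value.

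*The bridges are placed as in some $P_\sigma$.* All rewards are at least $1$, so every bridge is used. The spin bridges then determine $\sigma$. Moving a coupling bridge to its place in $P_\sigma$ raises its reward by at least $2$, which exceeds the errors.

Finally, flipping one spin changes $O(1)$ clusters. Averaging (7) over the two fields gives
$$4N^5\langle\bar H,P_{\sigma^0}-P_\sigma\rangle=S_{\bar b}(\sigma^0)-S_{\bar b}(\sigma)+O\big(\|\sigma-\sigma^0\|_1/N\big),$$
which proves the uniqueness claim. ∎

### 3.3 Tightness of the drift term

*Proof of the lower bound in Theorem 3.1.* Choose a positive rational $\beta\in(p-\eta/2,\,p)$, and let $N$ be a large multiple of its denominator. Take $J=0$ and $m=\lfloor16N^8\rho^2(1-N^{-1/2})\rfloor$. Give the old graph the field $(\beta-1)\mathbf 1$ and the new graph the field $\beta\mathbf 1$. Then $\rho_0\to\rho$ as $N\to\infty$, and by (b) the graphs are $(\rho,k)$-spectrally similar for large $N$.

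The mixed field $(\beta-p)\mathbf 1$ is negative. By (d), $P_{-\mathbf 1}$ is the only maximizer for $\bar H$. There are finitely many assignments, so by (3) dynamic CSC returns $P_{-\mathbf 1}$ with probability tending to one. By (c), its excess is at least
$$C_t(P_{-\mathbf 1})-C_t(P_{\mathbf 1})=\rho_0\big(\sqrt2\,\beta-O(1/N)\big)\ge(\sqrt2\,p-\eta)\rho.\qquad∎$$

## 4. Clustering dynamic graphs in polynomial time

Theorem 3.1 assumes exact $k$-means on the new features. We now allow unlimited work on the past, but only polynomial time once the graph has changed.

**Definition 4.1 (Update algorithms).** An update algorithm is a possibly randomized polynomial-time algorithm that receives $k$, $\rho$ and two $(\rho,k)$-spectrally similar graphs. It is

* **warm-started** if it also receives an optimal assignment of $\mathcal G_{t-1}$;
* **preprocessed** if it also receives a summary of polynomial length, which may be an arbitrary random function of $(\mathcal G_{t-1},k,\rho)$.

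### 4.1 Algorithm

The previous optimum can be a poor summary, because the graph may drift directly away from it. We instead store several good assignments that are far apart.

> **Algorithm 1: Diverse portfolio**
>
> **Input:** $\mathcal G_{t-1}$, $k$, $\rho>0$, and a portfolio size $r$.
>
> 1. Set $R=\sqrt2\,C^\star_{t-1}+2\rho$.
> 2. Among all $r$-tuples of assignments with $\|P_i-H_{t-1}\|_F\le R$, repetitions allowed, store one that minimizes
> $$\sum_iC_{t-1}(P_i)^2-\frac{\rho}{2(r+1)R}\sum_{i<j}\|P_i-P_j\|_F^2.$$
> 3. At time $t$, return a uniformly random $P_i$.

Returning the cheapest $P_i$ on $\mathcal G_t$ gives a deterministic variant that is at least as good.

**Theorem 4.1.** *For every $\mathcal G_t$ that is $(\rho,k)$-spectrally similar to $\mathcal G_{t-1}$, the expected excess of Algorithm 1 is at most*
$$\Big(1+\frac1r\Big)\frac\rho{\sqrt2}+\frac{3\rho^2}{C_t^\star}.$$

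Mastin et al. (2014) study randomization against worst-case regret for other uncertainty sets. The factor $1+1/r$ parallels the optimal core-sets for enclosing balls of Bădoiu and Clarkson (2008). Our candidates also carry unequal costs, which we handle by an exchange argument.

*Proof.* Let $P^\star$ be optimal for $\mathcal G_t$. By (1), $\sqrt2\,|C_t^\star-C_{t-1}^\star|\le\rho$. Hence $\|P^\star-H_{t-1}\|_F\le R\le\sqrt2\,C_t^\star+3\rho$.

Let $\bar P$ be the mean of the $P_i$, and put
$$x=\frac{\|P^\star-\bar P\|_F}R,\qquad\nu=\frac1{rR^2}\sum_i\|P_i-\bar P\|_F^2.$$
Replacing $P_i$ by $P^\star$ cannot decrease the objective of step 2. We average these $r$ inequalities, using
$$\frac1r\sum_{i}\sum_{j\ne i}\|P_i-P_j\|_F^2=2r\nu R^2,\qquad\frac1r\sum_i\sum_{j\ne i}\|P^\star-P_j\|_F^2=(r-1)(x^2+\nu)R^2.$$
This gives
$$\frac1r\sum_iC_{t-1}(P_i)^2-C_{t-1}(P^\star)^2\le\rho R\Big(\frac\nu2-\frac{r-1}{2(r+1)}x^2\Big).$$
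Passing to time $t$ adds $\langle H_t-H_{t-1},P^\star-\bar P\rangle\le\rho Rx$ to the left side. So
$$\frac1r\sum_iC_t(P_i)^2-(C_t^\star)^2\le\rho R\Big(\frac\nu2+x-\frac{r-1}{2(r+1)}x^2\Big).$$

Write $a=\|\bar P-H_{t-1}\|_F/R$. Then $\nu\le1-a^2$ and $x\le1+a$. The bracket increases with $x$ on $[0,1]$, so we may assume $x\ge1$. Then $\nu\le2x-x^2$, and the bracket is at most
$$2x-\frac r{r+1}x^2\le1+\frac1r.$$
By concavity of the square root, the expected excess is at most $(1+1/r)\rho R/(2C_t^\star)$. Substituting the bound on $R$ completes the proof. ∎

### 4.2 Matching lower bounds

The next theorem shows that keeping the old assignment is optimal among warm-started algorithms. It also shows that Algorithm 1, for large $r$, is optimal to first order among preprocessed ones.

**Theorem 4.2.** *For every $\eta\in(0,1/2)$ there is $c>0$ with the following property. Let $\rho=\rho(k)$ be rational and computable in polynomial time, with $1/\mathrm{poly}(k)\le\rho\le c\sqrt k$ for all large $k$.*

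*(i) Unless $\mathsf{NP}=\mathsf{RP}$, no warm-started algorithm guarantees excess at most $(\sqrt2-\eta)\rho$ with probability bounded away from zero. For deterministic algorithms, $\mathsf P\ne\mathsf{NP}$ suffices.*

*(ii) Unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, no preprocessed algorithm guarantees excess at most $(1/\sqrt2-\eta)\rho$ with probability bounded away from zero.*

*Both statements hold on regular unweighted graphs with $\lambda_k\le\eta$, $\lambda_{k+1}\ge1-\eta$ and $\rho\le\eta\,C_t^\star$. If $\rho=\Theta(\sqrt k)$, the degree is bounded.*

By Markov's inequality, guarantees in expectation are excluded as well. The range of $\rho$ includes every constant, and it reaches a constant fraction of the largest possible drift $\sqrt{2k}$.

We use the following form of the PCP theorem, with auxiliary symbols written in binary. Here $\operatorname{dist}$ denotes relative Hamming distance.

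**Theorem 4.3 (Assignment testers; Dinur, 2007, Section 9).** *There are constants $q$ and $\gamma\in(0,1]$ and a polynomial-time algorithm with the following property. Given a circuit accepting a nonempty set $\mathcal A\subseteq\{\pm1\}^\ell$, it outputs Boolean constraints of arity at most $q$ on $x\in\{\pm1\}^\ell$ and auxiliary variables. Every $x\in\mathcal A$ extends to a setting that satisfies all constraints. Every setting violates at least a fraction $\gamma\operatorname{dist}(x,\mathcal A)$ of them.*

We also use explicit bounded-degree expanders of every size. In these, each set $U$ of at most half the vertices has at least $h_0|U|$ outgoing edges, for an absolute constant $h_0>0$ (Dinur, 2007, Section 2).

Suppose from now on that $-\mathbf 1\in\mathcal A$. For $z\in\{\pm1\}^\ell$, define
$$\operatorname{gain}(z)=\frac1\ell\max_{x\in\mathcal A}\langle x+\mathbf 1,z\rangle\in[0,2].$$
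We encode this quantity first in a spin system and then in a graph.

**Lemma 4.1.** *For every integer $\tau\ge1$ there are a number $\kappa>0$, with $1/\kappa$ an integer, and a polynomial-time algorithm that maps a circuit for $\mathcal A$ to*

* *an integer spin system $(J,b)$ on $m\ge\ell$ spins, whose bound $\Delta$ is an absolute constant;*
* *a maximizer $\sigma^0$ of $S_b$;*
* *disjoint sets of spins $V_1,\dots,V_\ell$, whose union $V$ has size $(1-O(1/\tau))\,m$.*

*If $u_z$ equals $z_j$ on $V_j$ and zero outside $V$, then for every $z$,*
$$\max_\sigma S_{b+\kappa u_z}(\sigma)-S_{b+\kappa u_z}(\sigma^0)=\kappa|V|\operatorname{gain}(z).$$

*Proof.* *Step 1. Plant a known solution.* Apply Theorem 4.3, and repeat the list of constraints so that its length $Q$ is a multiple of $\ell$. Add a switch variable $\zeta$, and weaken each constraint so that it also holds whenever $\zeta=-1$. For each $j$, add $Q/\ell$ copies of the constraint "$\zeta=1$ or $x_j=-1$".

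Setting all variables to $-1$ now satisfies every constraint. Each $x\in\mathcal A$ still has a satisfying extension. For either value of $\zeta$, at least $\gamma Q\operatorname{dist}(x,\mathcal A)$ constraints fail.

*Step 2. Bound the degrees.* Following Papadimitriou and Yannakakis (1991), give each occurrence of a variable its own copy. Give $x_j$ a further $\tau Q/\ell$ copies, which form $V_j$. Join all copies of each variable by equality constraints along an expander.

*Step 3. Pass to quadratic penalties.* An equality constraint gets the penalty $1-\sigma_i\sigma_j$. For any other constraint, say on $w$ copies, and each pattern $\theta\in\{\pm1\}^w$ that it forbids, introduce new spins $\alpha_1,\dots,\alpha_{w-1}$ and the penalty
$$\Big(1+\sum_{i=1}^w\theta_i\sigma_i+\sum_{i=1}^{w-1}\alpha_i\Big)^2.$$
This is at least $4$ if the copies show the pattern $\theta$. Otherwise it vanishes for a suitable choice of the $\alpha_i$.

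The total penalty has the form $\nu(\sigma)=E-S_b(\sigma)$, for a constant $E$ and an integer system with $\Delta=O(1)$. There are $\tau Q$ spins in $V$ and $O(Q)$ others. Setting all copies to $-1$ and choosing the $\alpha_i$ suitably gives $\sigma^0$ with $\nu(\sigma^0)=0$.

Every $x\in\mathcal A$ gives a configuration of zero penalty that agrees with $u_x$ on $V$. This proves "$\ge$" in the claimed identity.

Conversely, let $\sigma$ have penalty $\nu$. By expansion, at most $\nu/h_0$ copies differ from the majority value of their variable. The majority values therefore violate at most $(1+1/h_0)\nu$ constraints of Step 1. So their input part is within distance $O(\nu/Q)$ of some $x\in\mathcal A$. Hence $\sigma$ differs from $u_x$ in at most $\Lambda\nu$ places of $V$, for an integer $\Lambda=O(\tau)$. With $\kappa=1/(2\Lambda)$,
$$S_{b+\kappa u_z}(\sigma)\le E-\nu+\kappa\langle u_x,u_z\rangle+2\kappa\Lambda\nu=E+\kappa|V|\,\langle x,z\rangle/\ell.$$
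Since $S_{b+\kappa u_z}(\sigma^0)=E-\kappa|V|\langle\mathbf 1,z\rangle/\ell$, this proves "$\le$". ∎

**Lemma 4.2.** *Let $\xi=\eta/10$, let $c$ be small enough, and let $\ell$ be large. From a circuit for $\mathcal A$, one can compute in polynomial time a graph $\mathcal G^0$ and its unique optimal assignment $P^0$. Given also $z$, one can compute a $(\rho,k)$-spectrally similar graph $\mathcal G^z$ with*
$$\Big|\,C_z(P^0)-C_z^\star-\frac\rho{\sqrt2}\operatorname{gain}(z)\Big|\le\xi\rho.\tag{8}$$
*These graphs have all the properties listed in Theorem 4.2.*

*Proof.* Apply Lemma 4.1 with a large constant $\tau$, and put $\beta=\kappa/\tau$. Let $N$ be the least positive multiple of $1/\beta$ for which $(\kappa+2\beta)\rho_0\le\rho$. Then $N\le\mathrm{poly}(k)$, and $N$ is bounded if $\rho=\Theta(\sqrt k)$.

Decreasing $c$ makes $N$ as large as we wish. We may thus assume that $c_1/N$ and the $O(1/N)$ terms of Theorem 3.2 are below $\beta$. Minimality of $N$ then gives $\kappa\rho_0=(1-O(1/\tau))\rho$.

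Set
$$\mathcal G^0=\mathcal G_{b+\beta\sigma^0},\qquad\mathcal G^z=\mathcal G_{b+\kappa u_z}.$$
Under the first field, the score of $\sigma^0$ exceeds that of any $\sigma$ by at least $\beta\|\sigma-\sigma^0\|_1$. By (d), $P^0=P_{\sigma^0}$ is the unique optimum of $\mathcal G^0$. By (b), the drift is at most $(\kappa+2\beta)\rho_0\le\rho$. By (c), (d) and Lemma 4.1,
$$C_z(P^0)-C_z^\star=\frac{\rho_0}{\sqrt2}\Big(\kappa\frac{|V|}m\operatorname{gain}(z)+O(\beta)\Big)=\frac\rho{\sqrt2}\operatorname{gain}(z)+O(\rho/\tau).$$
This is (8) for large $\tau$. The eigenvalue bounds follow from (a), and (c) gives $\rho/C_z^\star=O(N^{-3})$. ∎

*Proof of Theorem 4.2.* Run the assumed algorithm on $(\mathcal G^0,\mathcal G^z)$, and call $C_z(P^0)-C_z(P)$ the *improvement* of its output $P$. Because of the eigengap, this number can be computed to within $\xi\rho$ in polynomial time.

**(i)** Let $\varphi$ be a Boolean formula on $s$ variables. Take $\ell=\lceil s/\xi\rceil$, $z=\mathbf 1$, and
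$$\mathcal A=\{-\mathbf 1\}\cup\{(\mathbf 1_{\ell-s},w):w\text{ satisfies }\varphi\}.$$
If $\varphi$ is unsatisfiable, then $\operatorname{gain}(z)=0$, and by (8) no assignment improves by more than $\xi\rho$.

If $\varphi$ is satisfiable, then $\operatorname{gain}(z)\ge2-2\xi$, so $P^0$ has excess at least $(\sqrt2-3\xi)\rho$. A successful run then improves by at least $7\xi\rho$. This decides satisfiability with one-sided error, and without error if the algorithm is deterministic.

**(ii)** As in hardness of decoding with preprocessing (Bruck & Naor, 1990), we make the preprocessed object depend only on the input length. Describe formulas with at most $s$ variables by nonzero strings of $s$ bits, and let $\ell_0=\lceil2s/\xi^2\rceil$.

There is a linear map $\mathrm{Enc}:\mathbb F_2^s\to\mathbb F_2^{\ell_0}$ that gives every nonzero string weight at least $(1-\xi)\ell_0/2$. Indeed, by Hoeffding's inequality a random map fails with probability at most $2^se^{-s}<1$. Write bits as signs, with $0$ written as $-1$. Distinct codewords then have inner product at most $\xi\ell_0$, and $\mathrm{Enc}(0)=-\mathbf 1$.

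With $\ell=\ell_0+2s$, take
$$\mathcal A=\{-\mathbf 1\}\cup\{(\mathrm{Enc}(\psi),\psi,w):\psi\ne0,\ w\text{ satisfies }\psi\}.$$
This set has a circuit of polynomial size, and $\mathcal G^0$ depends only on $s$.

Given $\varphi$, put $z=(\mathrm{Enc}(\varphi),\mathbf 1_{2s})$ and $g=\langle\mathbf 1,z\rangle/(\sqrt2\,\ell)$.

* If $\varphi$ is unsatisfiable, then $\langle x,z\rangle\le2\xi\ell$ for all $x\in\mathcal A$. By (8), no improvement exceeds $(g+3\xi)\rho$.
* If $\varphi$ is satisfiable, then $\langle x,z\rangle\ge(1-2\xi)\ell$ for some $x\in\mathcal A$. So $P^0$ has excess at least $(g+1/\sqrt2-3\xi)\rho$, and a successful run improves by at least $(g+7\xi)\rho$.

Draw $O(s)$ independent summaries and random tapes. By a union bound, some outcome contains a successful run for each of the at most $2^s$ formulas. Supplying that outcome and the code as advice puts satisfiability in $\mathsf{P/poly}$. ∎

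An algorithm may ignore the past, and $C^\star\le\sqrt k$ always holds. Part (i) with $\rho=\Theta(\sqrt k)$ therefore has a static consequence, which to our knowledge is also new.

**Corollary 4.1.** *For every $\eta>0$ there is $c'>0$ such that finding an assignment of cost at most $C^\star+c'\sqrt k$ is NP-hard, even on regular graphs of bounded degree with $\lambda_k\le\eta$ and $\lambda_{k+1}\ge1-\eta$. In particular, the $k$-means step of SC has no polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$.*

### 4.3 Edge similarity

Martin et al. also measure drift by $\|L_t-L_{t-1}\|_F$. Our constants carry over if this quantity is divided by the two-sided gap
$$\alpha=\min\{\lambda_{k+1}^{t-1}-\lambda_k^t,\ \lambda_{k+1}^t-\lambda_k^{t-1}\}>0.$$

For the upper bounds we use the Davis–Kahan argument. Let $u_i$ and $u_j'$ be eigenvectors at times $t$ and $t-1$. In these two bases, $L_t-L_{t-1}$ has entries $(\lambda_i^t-\lambda_j^{t-1})u_i^\top u_j'$. The entries of $H_t-H_{t-1}$ are $\pm u_i^\top u_j'$ when exactly one of $i,j$ is at most $k$, and zero otherwise. So $\|H_t-H_{t-1}\|_F\le\|L_t-L_{t-1}\|_F/\alpha$.

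For the lower bounds, replace each off-diagonal adjacency entry of $\mathcal G_b$ by the average of the off-diagonal entries in its block. The proof of Lemma 3.2 is unchanged, and the weighted graph has the same $H_b$. Now $\|L_b-L_{b'}\|_F$ is bounded by (6), with the core blocks contributing the error term. Since $\alpha\ge1-O(1/N)$, all our lower bounds hold for weighted graphs with $\|L_t-L_{t-1}\|_F/\alpha\le\rho$.

## 5. Conclusion and Future Work

Reusing a fraction $p$ of the features costs $\sqrt2\,p\rho$ in the worst case. In polynomial time, the previous optimal assignment supports only the guarantee of $p=1$. The best summary of the past supports that of $p=1/2$, to first order.

These are worst-case statements about the $k$-means cost, with $k$ growing. In our examples the cores are easy to find, and the difficulty lies in the boundary nodes. Algorithm 1 shows what is worth storing, but its offline step is an exhaustive search.

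Two questions remain. The first is the best constant for preprocessed algorithms when $\rho$ is comparable to $C_t^\star$, where the second term of Theorem 4.1 matters. The second is whether random drift, such as the edge redrawing in the experiments of Martin et al., allows efficient updates with smaller loss.
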